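# The Radius Cannot Replace the Weight: Tight Rates for Sharpness as a Regularization Term in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) adds the sharpness to the training loss with weight one. Its weighted form, WSAM, allows any weight $\lambda$. We ask whether this weight achieves anything that tuning the perturbation radius cannot. We study noisy regression from $m$ samples on the $d$-dimensional sphere, using bias-free two-layer ReLU networks of any width above $m$, with sharpness measured on batches of size $b$. Up to logarithms, the worst-case error of the global minimizers at the best radius is

$$\epsilon\,\max\Big\{1,\frac{\lambda}{b\,\epsilon}\Big\}^{\frac{(2d-3)_+}{4d}},\qquad \epsilon=m^{-\frac{d+3}{2d+3}},$$

where $\epsilon$ is the minimax rate. Suitably weighted sharpness is therefore a minimax-optimal regularizer, even at a constant radius and with batch size one. For $d\ge2$ and bounded batches, SAM attains only $m^{-(d+3)/(4d)}$, even if an oracle chooses its radius after seeing the data.

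## 1 Introduction

Over-parameterized networks can fit noisy labels exactly, so they need some preference among the functions that they can represent. A popular one is the preference for flat regions of the loss. SAM [6] expresses it through the sharpness

$$\tilde L(w)=\max_{\|\delta\|\le\rho}L(w+\delta)-L(w),$$

evaluated in practice on mini-batches, and minimizes $L+\tilde L$.

Yue et al. [21] proposed to treat $\tilde L$ as an ordinary regularizer with its own weight $\lambda=\gamma/(1-\gamma)$. They called the method WSAM and reported gains over SAM. Their generalization bound does not explain these gains. It grows with the number of parameters, and no upper bound alone can show that one method beats another. It is not even clear that the weight is needed, since $\rho$ already controls the size of $\tilde L$.

In this paper we determine how good a regularizer sharpness is for two-layer ReLU networks, and exactly when the weight matters. Our contributions are the following.

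- We prove a generalization bound for WSAM that holds at every parameter vector and does not depend on the width (Theorem 5.7). It yields the minimax rate, up to logarithms, at a constant radius, with no weight decay, norm constraint or early stopping.
- We prove a lower bound that holds for a single target and all radii simultaneously (Theorem 5.10). If $\lambda/b$ is too large, small radii overfit the noise, large radii lose the signal, and no good radius lies between them.
- The two bounds match up to logarithms (Corollary 5.12). For $d\ge2$, the minimax rate is attainable precisely when $\lambda/b\lesssim m^{-(d+3)/(2d+3)}$. With bounded batches, error $\alpha$ costs $\alpha^{-4d/(d+3)}$ samples for SAM and $\alpha^{-(2d+3)/(d+3)}$ for WSAM. These exponents tend to $4$ and $2$ as $d$ grows.

Our results concern the objective and its minimizers. We do not prove that a particular iteration finds them.

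## 2 Related Work

The combination of two gradients used by WSAM also appears in [22]. The dependence of SAM on the batch size was observed in [6] and studied in [1, 18]. It is known that the sharpness contains a first-order, gradient-norm term in addition to a curvature term [5, 18], and that the former can dominate [16]. We compute the statistical price of that term. Existing statistical analyses of SAM treat kernel and linearized models [3], benign overfitting in classification [4], stochastic convex optimization [12], and interpolating networks [14]. To our knowledge, none gives the rate of a SAM-type objective over a nonparametric class, or separates WSAM from optimally tuned SAM.

For bias-free two-layer networks, Wu and Su [19] and Wen, Li and Ma [17] showed that the Hessian trace at an interpolating solution controls the path norm. Lemma 5.1 extends this idea to a finite radius, arbitrary residuals and every batch size. With noisy labels, Qiao et al. [10] obtained the rate $m^{-4/5}$ for flat univariate networks in the interior of the domain. For multivariate networks with biases, Liang et al. [7] proved an upper bound $m^{-1/(2d+4)}$ and a lower bound $m^{-2/(d+1)}$. With biases, the flattest interpolants can simply memorize the sample [17], which is why we omit biases.

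The rate $m^{-(d+3)/(2d+3)}$ is known for norm-controlled networks [9, 20]. We use the harmonic analysis of Bach [2] and the local approximation of ridge functions of Siegel and Xu [13]. Bounding the cost of interpolation by bumps at the nearest-neighbor scale is an idea of Rakhlin and Zhai [11].

## 3 Preliminary

### 3.1 Notation

Let $\mathbb S\subset\mathbb R^{d+1}$ be the unit sphere, $d\ge1$. Integrals and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions refer to its uniform probability measure. Put $\sigma_u(x)=\max\{u\cdot x,0\}$. The variation norm and the class of targets are

$$\|g\|_{\rm var}=\inf\Big\{|\pi|(\mathbb S):g=\int\sigma_\theta\,d\pi(\theta)\Big\},\qquad \mathcal F_R=\{g:\|g\|_{\rm var}\le R\},\quad R\ge1 .$$

Note that $\|g\|_\infty\le\|g\|_{\rm var}$. We observe $y_i=f^*(x_i)+\xi_i$ for $i\le m$, where $f^*\in\mathcal F_R$, the $x_i$ are uniform on $\mathbb S$, and the $\xi_i$ are standard Gaussian, all independent. For a set $\mathcal B$ of indices, $\langle g,g'\rangle_{\mathcal B}$ is the average of $g(x_i)g'(x_i)$ over $\mathcal B$, and $\|\cdot\|_{\mathcal B}$ is the associated norm. The subscript $m$ refers to the whole sample.

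A network of width $N>m$ has parameters $w=(a_j,u_j)_{j\le N}$. Its output, size and error are

$$h_w=\sum_j a_j\sigma_{u_j},\qquad B(w)=\sum_j\|u_j\|\,(|a_j|+\|u_j\|),\qquad \mathcal E(w)=\|\Delta_w\|_2^2,$$

where $\Delta_w=h_w-f^*$. Clearly $\|h_w\|_{\rm var}\le B(w)$. We write $\theta_j=u_j/\|u_j\|$, with an arbitrary unit vector if $u_j=0$.

Throughout, $\ell=\log m$, and $\bar\lambda\ge1$ is an arbitrary fixed upper bound on the weight. Constants $c,C$ depend only on $d,\bar\lambda,R$. **Subscripted constants do not depend on $R$.** "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$, uniformly over the other parameters. None of our events depends on $\rho$.

### 3.2 Weighted Sharpness-Aware Minimization

Let $L_{\mathcal B}(w)=\frac12\|h_w-y\|_{\mathcal B}^2$, and let $L$ be the loss on the whole sample. For a uniformly random subset $\mathcal B$ of size $b$, define

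$$\tilde L(w)=\mathbb E_{\mathcal B}\Big[\max_{\|\delta\|\le\rho}L_{\mathcal B}(w+\delta)-L_{\mathcal B}(w)\Big],\qquad L^{WSAM}=L+\lambda\tilde L,\quad 0<\lambda\le\bar\lambda .$$

The perturbation acts on both layers, and the maximum is exact. The case $b=m$ is the objective written in [21], and $b<m$ is the mini-batch version that implementations approximate. SAM is the case $\lambda=1$.

### 3.3 Standard Facts

Besides symmetrization, contraction and elementary concentration inequalities [15], we use three facts.

**(F1)** Uniformly over $\theta,\theta'\in\mathbb S$, the averages $\langle\sigma_\theta,1\rangle_m$, $\langle\sigma_\theta,|\xi|\rangle_m$, $\langle\sigma_\theta,\xi\rangle_m$ and $\langle\sigma_\theta,\sigma_{\theta'}\rangle_m$ are w.h.p. within $o(1)$ of their means. This is the uniform law of large numbers for Lipschitz families.

**(F2)** If $\mathcal G$ is a VC-subgraph class bounded by one, then for any $b$ fixed inputs $\mathbb E_\xi\sup_{g\in\mathcal G}|\langle\xi,g\rangle_{\mathcal B}|\le C/\sqrt b$, with $C$ depending only on the VC index [15, Corollary 2.2.8 and Theorem 2.6.7].

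**(F3)** If $Y$ is a spherical harmonic of even degree $k$, then $\int\sigma_\theta(x)Y(\theta)\,d\theta=\hat\sigma_kY(x)$, where $|\hat\sigma_k|\asymp(1+k)^{-(d+3)/2}$ [2, Appendix D]. Consequently $\|g\|_{\rm var}\le C\|g\|_{H^{(d+3)/2}}$ for even $g$.

## 4 Estimator

### 4.1 Details of the Objective

We study the global minimizers $\hat w$ of $L^{WSAM}$. They also minimize

$$\Phi(w):=L^{WSAM}(w)-\tfrac12\|\xi\|_m^2=\tfrac12\|\Delta_w\|_m^2-\langle\xi,\Delta_w\rangle_m+\lambda\tilde L(w).\tag{1}$$

The hyperparameters enter the analysis through

$$\mu=\lambda\rho^2,\qquad q=\lambda/b .$$

Set $\epsilon=m^{-(d+3)/(2d+3)}$, $\zeta=\frac3{2d}$, $p=\frac1{1+\zeta}$ and $\kappa=\frac{3}{2d+6}\le\frac38$. Then $\epsilon^{1+\zeta}=m^{-1/2-\zeta}$. Define

$$P(B)=\mu B+\sqrt{q\mu B},\qquad G(B)=\epsilon B^p,\qquad \tau=\epsilon\max\{1,q/\epsilon\}^{(2d-3)_+/(4d)}.$$

We will see that $P(B)$ is the penalty paid at size $B$, that $G(B)$ is the loss that this size can save by fitting noise, and that $\tau$ is the optimal rate. Always $P(B)\le2\mu B+q$.

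When $d\ge2$ and $q\ge\epsilon$, put $\mu_*=\epsilon(\epsilon/q)^\zeta$. Since $\frac12<p<1$, the sum $P(B)$ dominates the geometric mean of its two terms with exponents $2p-1$ and $2-2p$. Hence

$$P(B)\ge(\mu B)^pq^{1-p}=(\mu/\mu_*)^p\,G(B),\qquad \tau=\sqrt{q\mu_*}\le q .\tag{2}$$

### 4.2 Toy Example

This subsection is only for intuition. Take one input $x$ and one neuron with $a=\sqrt B$ and $u=\sqrt B\,x$. A perturbation of radius $\rho$ can raise the output by $\omega=\rho\sqrt{2B}+\rho^2/2$. If the residual is $r\ge0$, the loss rises by $r\omega+\omega^2/2$.

With noisy labels, a good predictor has residuals of order one, and averaging over a batch reduces their effect only by $\sqrt b$. The weighted sharpness is thus about $\lambda\rho\sqrt{B/b}+\lambda\rho^2B$, which is $P(B)$.

The square-root term burdens the true function, for which $B\asymp1$. But it grows more slowly than $G(B)$ when $d\ge2$, so it is a poor defense against overfitting. SAM ties the two coefficients together. The weight lets us shrink the first and keep the second.

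## 5 Theoretical Analysis

### 5.1 Sharpness of ReLU Networks

**Lemma 5.1.** (Sharpness controls size) *W.h.p., for all $\rho>0$ and all $w$ with $B=B(w)\ge\rho^2$,*

$$\tilde L(w)\ge c_0\rho^2B,\tag{3}$$

$$\tfrac14\|\Delta_w\|_m^2+\lambda\tilde L(w)\ge c_0P(B)-q\,\mathbf 1\{b>m/2\}.\tag{4}$$

*Here $0<c_0\le1$. On the same event, $L^{WSAM}$ has a global minimizer for every $\rho>0$.*

*Proof.* We first find $t_j\ge0$ with $\sum_jt_j\ge\rho\sqrt B/2$ such that, for all signs $s_j$, the function $h_w+\sum_js_jt_j\sigma_{\theta_j}$ equals $h_{w+\delta}$ for some $\|\delta\|\le\rho$. Let $U^2=\sum_j\|u_j\|^2$.

- If $U^2\ge B/2$, add $s_j\rho\|u_j\|/U$ to $a_j$. Then $t_j=\rho\|u_j\|^2/U$.
- Otherwise $\sum_j|a_j|\|u_j\|\ge B/2$. Multiply $u_j$ by the nonnegative number $1+s_j\,{\rm sign}(a_j)\rho/\sqrt B$. Then $t_j=\rho|a_j|\|u_j\|/\sqrt B$.

Let $g=\sum_jt_j\sigma_{\theta_j}$. One of the two changes $\pm g$ raises $L_{\mathcal B}$ by at least $\frac12\|g\|_{\mathcal B}^2$. So $\tilde L(w)\ge\frac12\|g\|_m^2\ge\frac12\langle g,1\rangle_m^2$, and (F1) gives (3). Since $P(B)\le2\mu B+q$, this also gives (4) for $b>m/2$.

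Let $b\le m/2$ and $r=\Delta_w-\xi$. Choosing the signs separately for each batch gives

$$\tilde L(w)\ge\sum_jt_j\,\mathbb E_{\mathcal B}|\langle r,\sigma_{\theta_j}\rangle_{\mathcal B}| .$$

Fix $z\in\mathbb R^m$, and let $i_1,i_1',\dots,i_b,i_b'$ be uniformly random distinct indices. Swapping $i_k$ with $i_k'$ preserves their law. Khintchine's inequality and Cauchy–Schwarz therefore give

$$2\,\mathbb E\Big|\sum_kz_{i_k}\Big|\ge\mathbb E\Big|\sum_k(z_{i_k}-z_{i_k'})\Big|\ge\sqrt{\tfrac b2}\;\mathbb E|z_{i_1}-z_{i_1'}|\ge\sqrt{\tfrac b2}\,\big(\langle|z|,1\rangle_m-|\langle z,1\rangle_m|\big).$$

For $z_i=r_i\sigma_\theta(x_i)$, (F1) bounds the last bracket below by $c_1-2\|\Delta_w\|_m$, uniformly in $\theta$.

If $\|\Delta_w\|_m\le c_1/4$, we obtain $\lambda\tilde L(w)\gtrsim\lambda\rho\sqrt{B/b}=\sqrt{q\mu B}$. Together with (3), this proves (4). Otherwise the left side of (4) is $\gtrsim1+\mu B\gtrsim P(B)$, because $q\le\bar\lambda$. No constant here depends on $R$.

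Finally, on a sublevel set of $L^{WSAM}$, (3) bounds all $\|u_j\|$, and $\|r\|_m$ is bounded. Moving $u_j$ by $\rho\theta_j$ shows that $\tilde L(w)\ge c\rho^2a_j^2-\rho|a_j|\|r\|_m$, which bounds $a_j$. The objective is continuous, so it attains its minimum. ∎

**Lemma 5.2.** (Flat representations) *W.h.p., for all $\rho\le1$, $B\ge1$ and $\|g\|_{\rm var}\le B$, some network $w$ agrees with $g$ on the sample and satisfies*

$$\lambda\tilde L(w)\le C\mu B+C\sqrt{\mu B}\,\min\Big\{\sqrt{q+\ell/m}+\|g-f^*\|_m,\ \|g-y\|_m\Big\}.$$

*Proof.* By Carathéodory's theorem in $\mathbb R^m$, we can match $g$ on the sample with $m+1$ neurons satisfying $|a_j|=\|u_j\|$ and $\sum_ja_j^2\le B$. Set the other neurons to zero.

Let $\mathcal G=\{\sigma_{u'}-\sigma_u:\|u'-u\|\le1\}$. This class is bounded by one. It is VC-subgraph, because each subgraph is a fixed Boolean combination of halfspaces in $\mathbb R^{d+2}$. For $\|w'-w\|\le\rho$,

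$$h_{w'}-h_w=\sum_j(a_j'-a_j)\sigma_{u_j'}+\sum_ja_j(\sigma_{u_j'}-\sigma_{u_j}).$$

This is a linear combination of elements of $\mathcal G$ whose absolute coefficients sum to at most $2\rho\sqrt B+\rho^2\le\omega:=3\rho\sqrt B$. Therefore

$$\tilde L(w)\le\tfrac12\omega^2+\omega\min\{Z+\|g-f^*\|_m,\ \|g-y\|_m\},\qquad Z=\mathbb E_{\mathcal B}\sup_{\psi\in\mathcal G}|\langle\xi,\psi\rangle_{\mathcal B}| .$$

By (F2), $\mathbb E_\xi Z\le C/\sqrt b$. Also $Z$ is $m^{-1/2}$-Lipschitz in $\xi$, so $Z\le C/\sqrt b+\sqrt{\ell/m}$ w.h.p. Multiply by $\lambda$. ∎

For large $\rho$, even the zero network has sharpness of order $\rho^4$. The next lemma shows that size is still penalized beyond this baseline.

**Lemma 5.3.** (Large radii) *Suppose $b\le\bar\lambda/\epsilon$. W.h.p., if $\|y\|_m\le2$, then for all $\rho\ge1$ and all $w$ with $\|h_w\|_2\le1$ and $B=B(w)\ge1$,*

$$\tilde L(w)-\tilde L(0)\ge\rho^2(c_2B-C_2).$$

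*Proof.* No constant in this proof depends on $R$. Let $\Lambda=\Lambda_{\mathcal B}=\max_{\theta\in\mathbb S}\|\sigma_\theta\|_{\mathcal B}^2\le1$. Averaging over $\theta$ shows that $\Lambda\ge1/(2d+2)$. Since $\|h_\delta\|_{\mathcal B}\le\sqrt\Lambda\|\delta\|^2/2$, for every $\rho>0$ we have

$$\tilde L(0)\le\tfrac18\rho^4\,\mathbb E_{\mathcal B}\Lambda+\rho^2 .\tag{5}$$

If $B\ge4\rho^2/c_0$, the claim follows from (3) and (5). So assume $B\le4\rho^2/c_0$.

Fix a batch and a maximizer $\theta$. Stationarity gives $\frac1b\sum_{i\in\mathcal B}\sigma_\theta(x_i)x_i=\Lambda\theta$. Since $\sigma_u(x)=u\cdot x+\sigma_{-u}(x)$, it follows that

$$\langle\sigma_u,\sigma_\theta\rangle_{\mathcal B}=\Lambda\,u\cdot\theta+\langle\sigma_{-u},\sigma_\theta\rangle_{\mathcal B}\ge\Lambda\,u\cdot\theta .$$

Let $J$ be a set of neurons with $sa_j\ge0$ for a common sign $s$. Add $t_j(s,\theta)$ to each neuron $j\in J$, where $t_j\ge0$ and $\sum_Jt_j^2=\rho^2/2$. The change $g$ in the output satisfies

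$$s\langle g,\sigma_\theta\rangle_{\mathcal B}\ge\tfrac12\Lambda\rho^2+\Lambda\sum_Jt_j(|a_j|+u_j\cdot\theta)-\sum_J|a_j|\langle\sigma_{-u_j},\sigma_\theta\rangle_{\mathcal B}.\tag{6}$$

Write $B_j$ for the $j$th summand of $B(w)$, and $B_J=\sum_JB_j$. Some neuron has $B_j\le B/N$. Using that neuron alone in (6) gives, for every batch,

$$\|g\|_{\mathcal B}\ge\sqrt\Lambda\,\big(\rho^2/2-C\rho\sqrt{B/N}\big).\tag{7}$$

We can do better on a constant fraction of the batches. Cover $\mathbb S$ by $n$ congruent caps of diameter $\varphi\le1$, a small constant. For each cap, consider the fraction of batches having a maximizer in it. By rotation invariance its mean is at least $1/n$. It is a U-statistic with values in $[0,1]$, so its variance is at most $b/m=o(1)$. W.h.p. all $n$ fractions exceed $1/(2n)$.

Choose a cap and a sign such that the set $J$ of neurons with $\theta_j$ in that cap and $a_j$ of that sign has $B_J\ge B/(2n)$. For a batch whose maximizer lies in this cap, take $t_j=\rho\sqrt{B_j/(2B_J)}$. Then

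$$|a_j|+u_j\cdot\theta\ge|a_j|+\tfrac12\|u_j\|\ge\tfrac12\sqrt{B_j},\qquad \sigma_{-\theta_j}\sigma_\theta\le\varphi^2 .$$

The first sum in (6) is thus at least $\rho\sqrt{B_J/8}$. The second is at most $\varphi^2B_J\le2\varphi^2\rho\sqrt{B_J/c_0}$. For small enough $\varphi$ we get

$$\|g\|_{\mathcal B}\ge\sqrt\Lambda\,\big(\rho^2/2+c\rho\sqrt B\big).\tag{8}$$

Let $z_{\mathcal B}\in[0,C\rho^2]$ be the right side of (8) for these batches, and of (7) for the others. With $r=h_w-y$, the batch loss rises by at least

$$\tfrac12\|g\|_{\mathcal B}^2-\|r\|_{\mathcal B}\|g\|_{\mathcal B}\ge\tfrac12z_{\mathcal B}^2-\|r\|_{\mathcal B}z_{\mathcal B}-\tfrac12\|r\|_{\mathcal B}^2 .$$

By (F1), $\|h_w\|_m^2\le1+o(1)B^2$. Hence $\|r\|_m\le3+o(1)B\le C\rho^2$. Averaging over batches yields

$$\tilde L(w)\ge\tfrac18\rho^4\,\mathbb E_{\mathcal B}\Lambda+(c-CN^{-1/2})\rho^3\sqrt B-C\rho^2(3+o(1)B).$$

Subtract (5) and use $\rho\ge\sqrt{c_0B}/2$. ∎

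### 5.2 Fitting the Noise

**Lemma 5.4.** (Correlation with noise) *For each $\eta\in[1/m,1]$ there is a random variable $X_\eta$, with $\mathbb EX_\eta\le C\ell$, such that for all $g$*

$$|\langle\xi,g\rangle_m|\le X_\eta\,m^{-1/2}\big(\eta^{-d/2}\|g\|_\star+\eta^{3/2}\|g\|_{\rm var}\big).\tag{9}$$

*Here $\|\cdot\|_\star$ may be $\|\cdot\|_m$ or $\|\cdot\|_2$, and also $\|\cdot\|_1$ if $\eta^d\ge1/m$. Moreover, w.h.p., whenever $\|g\|_{\rm var}\le B$ and $\min\{\|g\|_m^2,\|g\|_2^2\}\le E$,*

$$|\langle\xi,g\rangle_m|\le\ell^3\big(E^\kappa G(B)^{1-\kappa}+B/m^2\big).\tag{10}$$

*Proof.* Let $S_\eta$ be the largest fraction of inputs in a slab $\{|\theta\cdot x|\le\eta\}$. Each such slab lies in one of polynomially many slabs of twice the width. Bernstein's inequality gives $\mathbb ES_\eta\le C(\eta+\ell/m)\le C\ell\eta$.

Suppose that vectors $e_\theta\in\mathbb R^m$ depend only on the inputs, are $C$-Lipschitz in $\theta$ for $\|\cdot\|_m$, and satisfy $\|e_\theta\|_m^2\le C\eta^2S_\eta$. The Gaussian maximal inequality on an $m^{-2}$-net gives

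$$\mathbb E\sup_\theta|\langle\xi,e_\theta\rangle_m|\le C\ell\,\eta^{3/2}m^{-1/2}.\tag{11}$$

*Empirical norm.* Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the span of the functions $(u\cdot x)\mathbf 1\{\vartheta\cdot x>0\}$, where $u\in\mathbb R^{d+1}$ and $\vartheta$ runs over an $\eta$-net. Its rank is at most $C\eta^{-d}$. If $\|\vartheta-\theta\|\le\eta$, then

$$|\sigma_\theta(x)-(\theta\cdot x)\mathbf 1\{\vartheta\cdot x>0\}|\le\eta\,\mathbf 1\{|\theta\cdot x|\le\eta\}.$$

So (11) applies to $e_\theta=(I-\Pi)\sigma_\theta$. For $g=\int\sigma_\theta\,d\pi$ we have

$$\langle\xi,g\rangle_m=\langle\Pi\xi,g\rangle_m+\int\langle\xi,e_\theta\rangle_m\,d\pi .$$

Since $\mathbb E\|\Pi\xi\|_m^2\le C\eta^{-d}/m$, this proves (9) for $\|\cdot\|_m$.

*Population norms.* Let $k(x,\cdot)$ be the indicator of the cap $\{x':\|x'-x\|\le\eta\}$, divided by the integral of $x\cdot x'$ over that cap. The integral operator $K$ with this kernel fixes linear functions. Also $0\le k\le C\eta^{-d}$ and $K1\le2$. Hence $e_\theta=\sigma_\theta-K\sigma_\theta$ satisfies $|e_\theta(x)|\le4\eta\,\mathbf 1\{|\theta\cdot x|\le\eta\}$, and (11) applies again. Now

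$$\langle\xi,g\rangle_m=\int gW+\int\langle\xi,e_\theta\rangle_m\,d\pi,\qquad W=\frac1m\sum_i\xi_ik(x_i,\cdot).$$

We have $\mathbb E\|W\|_2^2\le C\eta^{-d}/m$, which proves (9) for $\|\cdot\|_2$.

Caps cut out only polynomially many subsets of the sample. If $\eta^d\ge1/m$, the largest of these subsets has expected size at most $C\ell m\eta^d$, by the argument used for slabs. The Gaussian maximal inequality gives $\mathbb E\|W\|_\infty\le C\ell\eta^{-d/2}m^{-1/2}$, which proves (9) for $\|\cdot\|_1$.

*Optimizing the scale.* By Markov's inequality, w.h.p. $X_\eta\le\ell^{5/2}$ for all dyadic $\eta\in[1/m,1]$. Choose the one closest to $(\|g\|_\star/\|g\|_{\rm var})^{2/(d+3)}\le1$. The bracket in (9) is then at most $C(E^\kappa B^{1-2\kappa}+Bm^{-3/2})$. Since $B^{1-2\kappa}m^{-1/2}=G(B)^{1-\kappa}$, we obtain (10). ∎

**Lemma 5.5.** (From sample to population) *W.h.p., for all $B\ge1$ and $\|g\|_{\rm var}\le B$,*

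$$\int\min\{g^2,1\}\le4\|g\|_m^2+2\ell^5G(B).$$

*Proof.* Let $\psi(z)=\min\{z^2,|z|\}$, which is $2$-Lipschitz. For dyadic $t\in[\ell^5\epsilon,1]$, define $B_t$ by $\ell^5G(B_t)=t$, and let

$$\mathcal C_t=\Big\{g:\|g\|_{\rm var}\le B_t,\ \int\psi(g)\le t\Big\}.$$

On $\mathcal C_t$ we have $\|g\|_1\le2\sqrt t$. Apply (9) with $\eta^{-d}=mG(B_t)$, for which $m^{-1/2}\eta^{3/2}B_t=G(B_t)$. It gives $\mathbb E\sup_{\mathcal C_t}|\langle\xi,g\rangle_m|\le Ct\ell^{-3/2}$.

By symmetrization and contraction, the same bound holds for $\mathbb E\sup_{\mathcal C_t}|\langle\psi(g),1\rangle_m-\int\psi(g)|$. There are $O(\ell)$ values of $t$, so w.h.p. each of these suprema is at most $t/2$.

Given $g$, let $t$ be the least power of two exceeding $2\|g\|_m^2+\ell^5G(B)$. The claim is trivial if $t>1$. Otherwise suppose $\int\psi(g)\ge t$. Then $\int\psi(sg)=t$ for some $s\in(0,1]$, and $sg\in\mathcal C_t$. This forces $\|g\|_m^2\ge\langle\psi(sg),1\rangle_m\ge t/2$, a contradiction. Thus $\int\psi(g)<t$. ∎

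For the converse direction we need bump functions. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[1,\infty)$. For $z\in\mathbb S$ and $\eta\le1$, put

$$\phi_{z,\eta}(x)=\chi(\|x-z\|^2/\eta^2)+\chi(\|x+z\|^2/\eta^2).$$

This function is even. Differentiation gives $\|\phi_{z,\eta}\|_{H^s}^2\le C\eta^{d-2s}$ for even integers $s$, and Hölder's inequality extends this to the values between them. By (F3), independent centered coefficients $s_k$ of variance one therefore satisfy

$$\mathbb E\Big\|\sum_ks_k\phi_{z_k,\eta_k}\Big\|_{\rm var}^2\le C\sum_k\eta_k^{-3}.\tag{12}$$

**Lemma 5.6.** (Functions that fit noise) *Let $d\ge2$. W.h.p. the following hold.*

1. *For each dyadic $v\in[\epsilon,\ell^{-3}]$ there is $g$ with $\|g\|_\infty^2\le v$, $\langle\xi,g\rangle_m\ge v$ and $\|g\|_{\rm var}\le\ell(v/\epsilon)^{1+\zeta}$.*
2. *There is $g$ with $g(x_i)=\xi_i$ for all $i$ and $\|g\|_{\rm var}\le B_{\rm int}$. Here $B_{\rm int}=\ell m^{1/2+\zeta}$ for $d\ge3$, and $B_{\rm int}=\ell m^{3/2}$ for $d=2$.*

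*Proof.* (1) Let $\eta^{-d}=C_3mv$, and take $D\asymp\eta^{-d}$ bumps $\phi_k$ of scale $\eta$ with disjoint supports. Since $m\eta^d\ge\ell^3/C_3$, Chernoff's bound shows that each bump equals one on at least $cm\eta^d$ inputs.

Given the inputs, the sums $Z_k=\sum_i\xi_i\phi_k(x_i)$ are independent centered Gaussians of variance at least $cm\eta^d$. With probability $1-e^{-cD}$, at least a third of the $|Z_k|$ exceed their medians. Then $g=\sqrt v\sum_k{\rm sign}(Z_k)\phi_k$ satisfies

$$\langle\xi,g\rangle_m\ge c\sqrt v\,D\sqrt{m\eta^d}/m\ge c\sqrt{C_3}\,v\ge v$$

for large $C_3$. By (12), $\mathbb E\|g\|_{\rm var}^2\le Cv\eta^{-d-3}\le C(v/\epsilon)^{2+2\zeta}$. The total failure probability is $O(\ell^{-2})$ for each of the $O(\ell)$ values of $v$.

(2) Let $\eta_i=\min\{1,\|x_i\pm x_k\|:k\ne i\}$ and $g=\sum_i\xi_i\phi_{x_i,\eta_i}$. This function interpolates $\xi$. We have $\Pr(\eta_i\le t)\le Cmt^d$, so w.h.p. all $\eta_i$ exceed $\eta_0=(\ell m^2)^{-1/d}$. Summing over dyadic $t\in[\eta_0,2m^{-1/d}]$ gives

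$$\mathbb E\big[\eta_i^{-3}\mathbf 1\{\eta_i\ge\eta_0\}\big]\le m^{3/d}+C\sum_tmt^{d-3}.$$

This is at most $C\ell m^{3/d}$ for $d\ge3$, and at most $C\ell m^2$ for $d=2$. Apply (12) conditionally on the inputs, and then Markov's inequality. ∎

### 5.3 Generalization of WSAM

**Theorem 5.7.** (Width-free generalization bound) *Let $\rho\le1$, and suppose that*

$$P(B)\ge\ell^5G(B)\quad\text{for all }B\ge1.\tag{13}$$

*For every $f^*\in\mathcal F_R$, w.h.p., every $w$ satisfies*

$$\int\min\{(h_w-f^*)^2,1\}\le C\Big(L^{WSAM}(w)-\min L^{WSAM}+\lambda\rho^2+\frac{\lambda\rho}{\sqrt b}\Big).$$

*On the same event, every minimizer satisfies $\mathcal E(\hat w)\le C(\lambda\rho^2+\lambda\rho/\sqrt b)$.*

*Proof.* Note that $\lambda\rho^2+\lambda\rho/\sqrt b=P(1)\ge\ell^5\epsilon\ge\ell/m$. Write $\Gamma=L^{WSAM}(w)-\min L^{WSAM}$, $\Delta=\Delta_w$ and $B=\max\{B(w),1\}$. Then $\|\Delta\|_{\rm var}\le(1+R)B$.

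Lemma 5.2 with $g=f^*$ gives $\min\Phi\le CP(1)$. Lemma 5.1 gives

$$\tfrac14\|\Delta\|_m^2+\lambda\tilde L(w)\ge c_0P(B)-CP(1),$$

and this is trivially true when $B(w)<1$. By (1),

$$\tfrac14\|\Delta\|_m^2+c_0P(B)\le\Gamma+CP(1)+\langle\xi,\Delta\rangle_m .$$

Since $G(m^2)\ge1$, condition (13) implies $2\mu m^2+\bar\lambda\ge\ell^5$. Hence $\ell^3B/m^2=o(P(B))$. Since $5(1-\kappa)>3$, (10) and (13) now give

$$\langle\xi,\Delta\rangle_m\le C\ell^{3-5(1-\kappa)}\|\Delta\|_m^{2\kappa}P(B)^{1-\kappa}+o(P(B))\le o(1)\big(\|\Delta\|_m^2+P(B)\big).$$

Therefore $\|\Delta\|_m^2+P(B)\le C(\Gamma+P(1))$. Lemma 5.5 and (13) yield the first claim.

If $\Gamma=0$, the inequality $P(B)\ge\sqrt B\,P(1)$ gives $B\le C$. Then $\|\Delta\|_\infty\le C$, and the truncation can be removed. ∎

**Corollary 5.8.** *For every batch size and every $f^*\in\mathcal F_R$, the following hold w.h.p. for all minimizers.*

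1. *For any fixed $\rho\in(0,1]$, the weight $\lambda=\ell^5\epsilon/\rho^2$ gives $\mathcal E(\hat w)\le C\ell^5\epsilon/\rho$.*
2. *For any $\lambda\in[\ell^{10}\epsilon,\bar\lambda]$, some radius $\rho\le1$, depending only on $m,d,\lambda,b$, gives $\mathcal E(\hat w)\le C\ell^{10}\tau$.*

*Proof.* The choice $\mu=\ell^5\epsilon$ satisfies (13), because $p<1$. This proves the first claim, and the second when $q\le\epsilon$.

If $q>\epsilon$ and $d\ge2$, take $\mu=\ell^{10}\mu_*$. Then (2) gives (13) and $P(1)\le2\ell^{10}\tau$. If $d=1$, choose $\mu$ so that $P(1)=\ell^5\epsilon$. Then (13) holds because $P(B)\ge\sqrt B\,P(1)$ and $p=2/5$. In each case $\mu\le\ell^{10}\epsilon\le\lambda$, so $\rho\le1$. ∎

### 5.4 Lower Bounds at Every Radius

The hard target is small in $L^2$, but only a large network can approximate it.

**Lemma 5.9.** *For every sufficiently small $t>0$ there is $f^*\in\mathcal F_R$ with $ct\le\|f^*\|_2^2\le t$ such that*

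$$\|g-f^*\|_2\le\tfrac12\|f^*\|_2\quad\Longrightarrow\quad\|g\|_{\rm var}\ge c_4R .$$

*Proof.* For even $k\ge2$, let $Y(x)={\rm Re}\,(x^{(1)}+ix^{(2)})^k$. This is a spherical harmonic with $\|Y\|_\infty=1$. The squared modulus of $x^{(1)}+ix^{(2)}$ has law ${\rm Beta}(1,\frac{d-1}2)$, or equals one if $d=1$. Its argument is uniform and independent of the modulus. Hence $\|Y\|_1\asymp\|Y\|_2^2\asymp k^{-(d-1)/2}$.

Put $f^*=R|\hat\sigma_k|Y/\|Y\|_1$. By (F3), $f^*\in\mathcal F_R$ and $\|f^*\|_2^2\asymp R^2k^{-(d+7)/2}$. So a suitable $k$ gives the required norm. If $\|g-f^*\|_2\le\frac12\|f^*\|_2$, then

$$|\hat\sigma_k|\,\|g\|_{\rm var}\ge\int gY\ge\tfrac12\int f^*Y=\frac{R|\hat\sigma_k|\,\|Y\|_2^2}{2\|Y\|_1}\ge c_4R|\hat\sigma_k| .\qquad∎$$

**Theorem 5.10.** (No radius replaces the weight) *Let $d\ge2$, $R\ge R_0(d,\bar\lambda)$ and $\lambda/b\ge\epsilon$. There is $f^*\in\mathcal F_R$ such that w.h.p., simultaneously for all $\rho>0$, every minimizer of $L^{WSAM}$ satisfies*

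$$\mathcal E(\hat w)\ge\ell^{-C}\tau=\ell^{-C}\,(\lambda/b)^{\frac{2d-3}{4d}}\,m^{-\frac{d+3}{4d}} .$$

*Proof.* Set $A=2d+2$ and $A'=(A+4)/\kappa$. Take $f^*$ from Lemma 5.9 with $t=\ell^{-A'}\tau$. Note that $1/m\le t=o(1)$ and $b\le\bar\lambda/\epsilon=o(m)$. By Markov's inequality and the law of large numbers, w.h.p.

$$\tfrac12\|f^*\|_m^2+\langle\xi,f^*\rangle_m\le\ell t,\qquad\|y\|_m\le2 .\tag{14}$$

We work on this event and those of the preceding lemmas. Fix any $\rho>0$.

**Case 1: $\mu\ge\ell^{-A}\mu_*$.** We show that the signal is lost. By (2), for $B\ge1$,

$$G(B)\le\ell^AP(B),\qquad t\le\ell^{A-A'}P(B),\qquad\mu\ge c\ell^{-A}m^{-5/4}.\tag{15}$$

The last bound uses $\mu_*\ge c\epsilon^{1+\zeta}$ and $\zeta\le3/4$.

Let $w$ be any network with $\|\Delta_w\|_2\le\frac12\|f^*\|_2$. Then $\|h_w\|_2\le1$, and $B:=B(w)\ge c_4R\ge1$ for large $R_0$. We claim that

$$\tfrac12\|\Delta_w\|_m^2+\lambda\big(\tilde L(w)-\tilde L(0)\big)\ge c_5P(B)-C_5\mu .$$

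For $\rho\le1$ this follows from (4), since (5) gives $\tilde L(0)\le2\rho^2$. For $\rho\ge1$ it follows from Lemma 5.3, since then $q\le\mu$ and $P(B)\le2\mu B$.

By (10) and (15),

$$|\langle\xi,\Delta_w\rangle_m|\le C\ell^{3+A-\kappa A'}P(B)+C\ell^3B/m^2=o(P(B)).$$

Also $\ell t=o(P(B))$. Using (1) and (14), we get

$$\Phi(w)-\Phi(0)\ge\tfrac12c_5P(B)-C_5\mu\ge\mu\big(\tfrac12c_4c_5R-C_5\big).$$

These constants do not depend on $R$, so the right side is positive for large $R_0$. Thus $w$ is not a minimizer, and every minimizer has $\mathcal E(\hat w)\ge\frac14\|f^*\|_2^2\ge c\ell^{-A'}\tau$.

**Case 2: $\mu<\ell^{-A}\mu_*$.** We show that the minimizer overfits. Here $\mu\le\epsilon\le\lambda$, so $\rho\le1$. Define $v_\mu$ by $\mu=\epsilon^{1+\zeta}v_\mu^{-\zeta}$. Then

$$(q/v_\mu)^\zeta=\mu/\mu_*\le\ell^{-A},\qquad G(B)=(\mu B)^pv_\mu^{1-p}.\tag{16}$$

Let $v$ be the largest power of two not exceeding $\ell^{-2d}\min\{1,v_\mu\}$. Since $v_\mu\ge\ell^Aq$, we have $\epsilon\le v\le\ell^{-3}$ and $q\le C\ell^{2d}v$.

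Take $g$ from Lemma 5.6(1). Apply Lemma 5.2 to $f^*+g$, whose variation norm is at most $C\ell(v/\epsilon)^{1+\zeta}$. We obtain a network $w$ with

$$\lambda\tilde L(w)\le C\big(M+\sqrt{M(q+v)}\big),\qquad M=\mu\ell(v/\epsilon)^{1+\zeta}=\ell v(v/v_\mu)^\zeta .$$

Since $2d\zeta=3$, we have $M/v\le\ell^{-2}$. By (16),

$$Mq/v^2=\ell(q/v)^{1-\zeta}(q/v_\mu)^\zeta\le C\ell^{1+2d-A}=C/\ell .$$

Hence $\lambda\tilde L(w)=o(v)$, and $\min\Phi\le v/2-v+o(v)\le-v/4$.

Let $\hat w$ be a minimizer. Put $B=\max\{B(\hat w),1\}$, $E=\mathcal E(\hat w)$ and $T=\langle\xi,\Delta_{\hat w}\rangle_m$. Then $T\ge v/4+\lambda\tilde L(\hat w)$. Using (3), $\mu\le v$ and (10), we find

$$c(v+\mu B)\le T\le C\ell^3\big(E^\kappa G(B)^{1-\kappa}+B/m^2\big).\tag{17}$$

*Suppose $v_\mu\le1$.* Then $\mu\ge\epsilon^{1+\zeta}\ge m^{-5/4}$, so $\ell^3B/m^2=o(T)$. By (16), $G(B)\le\mu B+v_\mu\le C\ell^{2d}T$. Now (17) gives $E\ge\ell^{-C}T$. Since $T\ge c\ell^{-2d}q$ and $q\ge\tau$, the claim follows.

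*Suppose $v_\mu>1$.* Then $T\ge c\ell^{-2d}$. Take $g$ from Lemma 5.6(2), so that $f^*+g$ interpolates the labels. Lemma 5.2 gives $\min L^{WSAM}\le C\mu B_{\rm int}$, and then (3) gives $B\le CB_{\rm int}$. Again $\ell^3B/m^2=o(T)$, so (17) yields

$$E\ge\ell^{-C}\,G(B_{\rm int})^{-(1-\kappa)/\kappa}.$$

For $d\ge3$ we have $G(B_{\rm int})=\ell^p$, so $E\ge\ell^{-C}$. For $d=2$ we have $G(B_{\rm int})=\ell^pm^{1/7}$ and $(1-\kappa)/\kappa=7/3$, so $E\ge\ell^{-C}m^{-1/3}$. Both bounds exceed $\tau$ for large $m$, because $\tau\le Cm^{-(d+3)/(4d)}$. ∎

The remaining cases, $d=1$ or $q<\epsilon$, are covered by the minimax bound. It is known on the ball [9, 20], and we include the short argument for the sphere.

**Proposition 5.11.** *For every estimator $\hat f$ and all large $m$, there is $f^*\in\mathcal F_R$ such that $\|\hat f-f^*\|_2^2\ge c\epsilon$ with probability at least $1/2$.*

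*Proof.* Take $D\asymp m\epsilon$ disjoint bumps of scale $m^{-1/(2d+3)}$. For $s\in\{\pm1\}^D$, let $f_s=\sqrt{\beta\epsilon}\sum_ks_k\phi_k$. By (12), the average of $\|f_s\|_{\rm var}^2$ is at most $C\beta$. For small $\beta$, at least half of the $f_s$ therefore lie in $\mathcal F_R$.

Among these, greedy selection gives $e^{cD}$ sign vectors at mutual Hamming distance at least $D/4$. The corresponding functions have squared distances of order $\beta\epsilon$. The laws of their samples have Kullback–Leibler divergences at most $C\beta D$. For a small constant $\beta$, Fano's inequality [8, Section 2.7] gives the claim. ∎

**Corollary 5.12.** (The optimal rate) *Let $d\ge1$, $R\ge R_0$, $N>m$, $1\le b\le m$ and $\ell^{10}\epsilon\le\lambda\le\bar\lambda$. At the best radius, the worst-case median error of WSAM minimizers over $\mathcal F_R$ equals $\tau$ up to powers of $\log m$. In particular, up to such factors:*

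| Method | Batch size | Error at the best radius |
|---|---|---|
| WSAM, tuned weight | any | $m^{-(d+3)/(2d+3)}$ |
| SAM, $d=1$ | any | $m^{-4/5}$ |
| SAM, $d\ge2$ | $b\ge m^{(d+3)/(2d+3)}$ | $m^{-(d+3)/(2d+3)}$ |
| SAM, $d\ge2$ | $b\le m^{(d+3)/(2d+3)}$ | $b^{-(2d-3)/(4d)}\,m^{-(d+3)/(4d)}$ |

*Proof.* Combine Corollary 5.8, Theorem 5.10 and Proposition 5.11. ∎

Every fixed weight has the same exponents as SAM. For $d\ge2$ and bounded batches, the weight must decrease with the sample size, while the radius may stay constant.

## 6 Conclusion

We determined, up to logarithms, the statistical rate of sharpness regularization in bias-free two-layer ReLU networks. Sharpness alone attains the minimax rate. For $d\ge2$ it does so only when the weight divided by the batch size is at most of the order of that rate, and no choice of radius compensates for a larger weight. The extra parameter of WSAM thus changes the exponent of the sample complexity.

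Our constants depend on the dimension, and we assumed uniform inputs and the square loss. The lower bound concerns global minimizers, so it does not exclude better behavior of SAM through early stopping, initialization or weight decay. Nor do the results predict the values of $\gamma$ found in [21], whose experiments use deep classifiers, weight decay and decoupled momentum. Theorem 5.7 turns any bound on the optimization gap into a generalization bound, and proving such a bound for the WSAM iteration on these networks remains open.
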